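# Tight Bounds for Pipelined Filter Ordering with Bounded Queues

Claude

*Autonomous unpublished manuscript*

**Abstract**

In parallel pipelined filter ordering, $n$ operators each apply one filter, and tuples are routed among them so as to maximize throughput. The algorithms of Kodialam and of Condon, Deshpande, Hellerstein and Wu solve a linear program whose value can be approached when the operators have unbounded queues. We determine the worst-case loss in long-run throughput when each operator has its own queue of length $b$.

(1) With exponentially distributed test times, there are instances on which every policy, however adaptive, loses a factor of at least $n^{1/(b+2)}$, up to an arbitrarily small error. A simple policy, whose router holds one tuple, never loses more than twice this factor. Queues of length $(1+o(1))\ln n/\ln\frac{1}{1-\varepsilon}$ are necessary and sufficient to guarantee a fixed fraction $1-\varepsilon$ of the value of the linear program.

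(2) With deterministic test times and fixed $b$, the loss is still $\Omega(n^{1/(b+2)})$. This is tight if the router can hold overflowing tuples while the input is paused.

The hard instances have small selectivities and geometrically decreasing rates.

## 1 Introduction

A conjunctive selection query can be evaluated in parallel by giving each of its $n$ filters to a separate operator. Operator $O_i$ performs $r_i$ tests per unit time, and a tuple passes its test with probability $p_i$, independently of all other tests. A tuple moves among the operators until it fails one test or passes them all. The *max-throughput problem* asks how to divide the tuples among the $n!$ orderings so that as many as possible are handled per unit time. Condon et al. [4] solve it in time $O(n^2)$, improving on Kodialam [12].

The optimal value $F^*$ is defined by a linear program that constrains only the expected load on each operator. Its operational meaning comes from a result of Kodialam: if tuples can wait in unbounded queues, then every throughput below $F^*$ is achievable. We ask how far this can be strengthened when each operator has room for only $b$ waiting tuples.

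There are two reasons to expect a constant fraction of $F^*$ even for constant $b$. A line of identical servers with constant buffers retains a constant fraction of its capacity, however long it is [15]. Moreover, filters commute, so a tuple that finds one queue full can be sent to another. Adaptive query processors such as eddies [1] are built around this freedom.

We show that the loss is nevertheless polynomial in $n$, and we find its exponent. In our model a central router reads tuples from the input, and can do so only when it is holding no other tuple. A tuple that joins the queue of an operator must be tested there next. Subject to these rules and the queue limits, a policy can choose routes one step at a time, using everything it has observed. The *gap* is the supremum, over instances with $n$ operators, of $F^*$ divided by the best achievable long-run throughput.

• **Exponential test times.** Here a test at $O_i$ takes an exponentially distributed time with mean $1/r_i$. We prove that the gap $\Gamma(n,b)$ satisfies

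$$n^{1/(b+2)}\;\le\;\Gamma(n,b)\;\le\;2\,n^{1/(b+2)}\qquad\text{for all } n\ge1,\ b\ge0 .$$

More precisely, define

$$z_1=1,\qquad z_{j+1}=z_j+\frac{1}{1+z_j+\cdots+z_j^{\,b+1}}. \tag{1}$$

Then $z_n\le\Gamma(n,b)\le\left(1+\frac{2}{b+3}\right)z_n$. We also determine the queue length needed for a $1-\varepsilon$ fraction of $F^*$, including its leading constant.

The lower bound holds for a router of any capacity. The upper bound needs a router that holds one tuple, and it uses the routes of [4] unchanged, controlling only when the operators run. Thus adaptive reordering of the filters improves the worst-case guarantee by a factor of at most $1+2/(b+3)$.

• **Deterministic test times.** Here a test at $O_i$ takes exactly $1/r_i$. The randomness of the outcomes alone produces a gap of at least $n^{1/(b+2)}/(2b+4)$, and a constant gap requires $b=\Omega(\log n)$. If the router can hold any number of tuples while the input is paused, the gap is at most $10\,n^{1/(b+2)}$. This upper bound uses a structural property of the first algorithm of [4].

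These are worst-case results. In the hard instances all selectivities equal a number $p$, which can be taken inverse polynomial in $n$ and $b+2$, and the rates are $1,p,\ldots,p^{n-1}$. We do not determine the gap when the rates are polynomially related or the selectivities are bounded away from zero.

Section 2 discusses related work. Section 3 defines the model. For exponential test times, we prove the lower bound in Section 3.1, give the policy in Section 3.2, and compare the two bounds in Section 3.3. Section 4 treats deterministic test times.

## 2 Related work

The results of Kodialam [12] and Condon et al. [4] have been extended to precedence constraints by Deshpande and Hellerstein [5], to shared filters by Liu et al. [14], and to $k$-of-$n$ testing by Hellerstein, Özkan and Sellie [8]. These extensions constrain expected loads. To our knowledge, no lower bound growing with $n$ was known for the loss caused by bounded queues. An upper bound of $n$ is immediate, by handling one tuple at a time.

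Lines of servers with finite buffers have a large literature. Hunt [10] showed that two exponential servers of unit rate have throughput $(b+2)/(b+3)$, which is $1/z_2$ in our notation. Hillier and Boling [9] approximate longer lines by treating each station as a finite queue with Poisson input. Recursion (1) is a calculation of that kind, which we turn into a rigorous bound on all policies. Martin [15] proved that the throughput of a line of identical servers stays bounded away from zero, under a moment condition. Zeng, Tan and Xia [20] study fork-join networks and show how heavy tails can make the throughput vanish. Our lower bound needs neither heavy tails nor a prescribed route.

In packet routing, constant queues suffice for asymptotically optimal schedules when the paths are known in advance and the links have equal speeds [13]. Miller, Patt-Shamir and Rosenbaum [16] prove trade-offs between buffer space and rate under adversarial arrivals. Enachescu et al. [7] obtain logarithmic buffers for paced traffic from the geometric tail of a queue. That tail also suggests why logarithmic queues should suffice here. Our main task is to show that no policy can manage with less.

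It matters that each queue belongs to one operator. With exponential test times and a common pool of $W$ places, the balanced job bound of Zahorjan et al. [19] gives throughput at least $F^*W/(W+n-1)$.

We use several known techniques. The certificates in Section 3.1 are optimality inequalities for an average-reward decision process [17]. Stopping servers in order to preserve a product-form distribution is a classical device [11, 18]. Making a packet schedule follow a simulated product-form network, as in Section 4.2, is an idea used by El Gamal et al. [6].

## 3 The max-throughput problem with bounded queues

An instance consists of selectivities $p_1,\ldots,p_n\in(0,1)$ and rates $r_1,\ldots,r_n>0$. For a permutation $\pi$, let $g(\pi,i)$ be the product of the selectivities of the operators that precede $O_i$ in $\pi$. The following program is from [4], and $F^*$ denotes its optimal value.

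**Max-throughput LP:** Maximize $\sum_\pi f_\pi$ subject to $f_\pi\ge 0$ for all $\pi$, and

$$\sum_\pi f_\pi\, g(\pi,i)\le r_i\qquad\text{for all } i\in\{1,\ldots,n\}.$$

We now describe the system. There is an unlimited supply of input tuples. In the *exponential model*, test times are independent, and exponential with mean $1/r_i$ at $O_i$. In the *deterministic model* they equal $1/r_i$. The outcome of a test is independent of everything else, and is revealed when the test ends. A tuple leaves the system as soon as it fails a test or passes its $n$th test. In the latter case it is *output*.

A *policy* reads tuples, moves them and starts tests. It knows the instance and the entire past, and may be randomized. Moves take no time, and several can be made simultaneously. There are three rules.

1. An operator holds at most $b+1$ tuples. A test may be suspended and resumed, but its tuple stays at the operator until the test ends. The operator starts no other test until that tuple has left.
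2. A tuple can be placed only at an operator that has not tested it. Once placed at $O_i$, it cannot be placed at another operator until $O_i$ has tested it.
3. A tuple that is in the system but not at an operator is in the *router*. New tuples are read into the router one at a time, and only when it is empty.

The router has some capacity, which is at least one and may be infinite. All results in this section hold for every such capacity.

The *throughput* of a policy is $\limsup_{T\to\infty}\mathbb E[R(T)]/T$, where $R(T)$ is the number of tuples read by time $T$. We write $\Gamma(n,b)$ for the gap in the exponential model and $\Gamma_{\rm det}(n,b)$ for the gap in the deterministic model. Throughout, we put

$$k=b+2,\qquad \sigma(x)=1+x+\cdots+x^{k-1},\qquad M=n(b+1)+1 .$$

By rules 1 and 3, the system never contains more than $M\le nk$ tuples.

### 3.1 A lower bound for all policies

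#### 3.1.1 Introduction to the construction

For $0<p\le1/2$, let $I_p$ be the instance with

$$p_i=p,\qquad r_i=p^{\,i-1}\qquad(1\le i\le n).$$

One unit of flow along $(1,2,\ldots,n)$ saturates every operator. Hence $F^*=1$, since a flow that saturates every operator is optimal [4].

When $p$ is small, other orderings are almost useless. They spend the time of a slow operator on a tuple that a faster one would probably have eliminated. So consider tuples that follow the order $(1,\ldots,n)$.

On the time scale of $O_j$, the faster operators act like a Poisson source, of rate $\rho r_j$ say. This source stops when $k$ tuples need $O_j$, because only $k-1$ of them fit there. An exponential server fed in this way is busy for a fraction

$$\rho'=\frac{\rho+\cdots+\rho^k}{1+\rho+\cdots+\rho^k} \tag{2}$$

of the time. The operators $O_1,\ldots,O_j$ then form a source of relative rate $\rho'$ for $O_{j+1}$. For example, when $b=0$ the successive rates are $1,\ 2/3,\ 10/19,\ldots$. The losses accumulate because they occur on different time scales.

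The proof follows this outline without assuming any Poisson approximation. Lemmas 3.1 to 3.3 apply to both models.

#### 3.1.2 Regular and irregular tuples

Fix a policy on $I_p$ and a time $T$. Tests that end at the same instant are handled one at a time.

A tuple is *regular of level 1* when it is read. In general, a regular tuple of level $j$ has passed exactly $O_1,\ldots,O_{j-1}$. It becomes *irregular*, permanently, in either of two cases:

(i) it is placed at an operator $O_l$ with $l>j$;

(ii) it passes $O_j$, where $j<n$, while there are already $k$ regular tuples of level $j+1$.

Otherwise, on passing $O_j$ with $j<n$, it becomes regular of level $j+1$. For $2\le j\le n$, let $N_j\in\{0,\ldots,k\}$ be the current number of regular tuples of level $j$. A *regular test* is a test of a regular tuple. These definitions are only for accounting and do not restrict the policy.

**Lemma 3.1** *The expected number of irregular tuples output by time $T$ is at most $n(1+M)p^{n+1}T+nM$.*

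**Proof.** In either model, $O_l$ completes at most $r_lT$ tests in expectation. By rule 2, the expected number of distinct tuples placed at $O_l$ is therefore at most $r_lT+M$. A tuple that becomes irregular by being placed there has passed at most $l-2$ tests. It satisfies the remaining filters with probability at most $p^{n-l+2}$. Summing over $l$, case (i) contributes at most $np^{n+1}T+nM$.

For case (ii), fix $j\ge2$, and call a maximal period with $N_j=k$ a *full period*. Each full period begins when a tuple passes $O_{j-1}$. So the expected number of full periods is at most $p\,r_{j-1}T=r_jT$.

We claim that $O_{j-1}$ completes at most $M$ further tests during a full period. The $k$ regular tuples of level $j$ are the same throughout the period, and each is at $O_{j-1}$, at $O_j$, or in the router. When $O_{j-1}$ starts its next test, none of them is at $O_{j-1}$, by rule 1. None can return there, by rule 2. Since $O_j$ holds at most $k-1$ of them, the router is nonempty for the rest of the period. No tuple is read during that time, and the claim follows.

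Thus the expected number of tuples that pass $O_{j-1}$ while $N_j=k$ is at most $pMr_jT$. Each satisfies the remaining filters with probability $p^{n-j+1}$. This contributes at most $Mp^{n+1}T$ for each $j$. □

#### 3.1.3 Bounding the number of regular tests

For a step function $\delta:[0,k]\to[0,1]$, define

$$\Delta(y)=\int_y^{y+1}\delta(s)\,ds\quad(0\le y\le k-1),\qquad \Delta(y)=0\quad(k-1<y\le k).$$

We call $\delta$ a *certificate from $\rho$ to $\rho'$* in the deterministic model if

$$1-\delta(y)+\rho\,\Delta(y)\le\rho' \tag{3}$$

for all $y\in[0,k]$. In the exponential model, we require that $\delta$ be constant on each interval $(m-1,m]$, $m=1,\ldots,k$, and that (3) hold for $y\in\{0,\ldots,k\}$. Informally, $\Delta(y)$ is the value of one more tuple to an operator that has $y$ units of work outstanding.

**Lemma 3.2** *Let $\rho_1=1$, and suppose that for $2\le j\le n$ there is a certificate $\delta_j$ from $\rho_{j-1}$ to $\rho_j$. Let*

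$$\eta=(k+1)\left(8p+\frac1{r_nT}\right).$$

*Then the expected number of regular tests completed by $O_n$ by time $T$ is at most $(\rho_n+n\eta)\,r_nT$.*

**Proof.** Let $C_j(t)$ count the regular tests completed by $O_j$ by time $t$. In the exponential model put $A_j=C_j$. In the deterministic model, let $A_j$ be $C_j$ plus the completed fraction of the regular test in progress at $O_j$, if there is one. For $j\ge 2$, the outstanding work at level $j$ is

$$W_j=N_j-(A_j-C_j)\in[0,k].$$

Integrals over time are taken on $[0,T]$, and at a jump the integrand is evaluated just before the jump. For every bounded nonnegative process $\varphi$ determined by the past,

$$\mathbb E\int\varphi\,dA_j\le r_j\,\mathbb E\int\varphi\,dt. \tag{4}$$

Indeed, $A_j$ has slope at most $r_j$ in the deterministic model, and intensity at most $r_j$ in the exponential model.

We weight each test by its value to the slower operators. Let $\Delta_i$ be the function associated with $\delta_i$, and put

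$$D_i=\mathbf 1[N_i<k]\;\Delta_i(\min\{W_i,k-1\}),\qquad \omega_j=\prod_{i>j}D_i\in[0,1].$$

Then $\omega_n=1$ and $\omega_{j-1}=\omega_jD_j$. Also $D_i=\Delta_i(W_i)$ at almost every time.

We first show that $\omega_j$ changes slowly on the time scale of $O_j$. Both $N_i$ and $W_i$ start at zero and stay nonnegative. They increase only by unit jumps, when a tuple passes $O_{i-1}$. Hence each has expected total variation at most $2r_iT$. Since $\Delta_i$ is 1-Lipschitz on $[0,k-1]$, the expected total variation of $D_i$ is at most $4r_iT$. The total variation $V_j$ of $\omega_j$ therefore satisfies $\mathbb EV_j\le4T\sum_{i>j}r_i\le8p\,r_jT$, and so

$$(k+1)(1+\mathbb EV_j)\le\eta\,r_jT. \tag{5}$$

If $Z$ has bounded variation and takes values in $[0,c]$, integration by parts gives

$$\Big|\int\omega_j\,dZ\Big|\le c\,(1+V_j). \tag{6}$$

Taking $Z=A_j-C_j$, we obtain

$$\int\omega_j\,dC_j\le\int\omega_j\,dA_j+1+V_j. \tag{7}$$

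We now prove by induction on $j$ that

$$\mathbb E\int\omega_j\,dC_j\le r_j\Big(\rho_j\,\mathbb E\int\omega_j\,dt+j\eta T\Big). \tag{8}$$

For $j=1$ this follows from (4), (5) and (7).

Let $j\ge2$, and consider $Z=\int_0^{W_j}\delta_j(s)\,ds\in[0,k]$. This quantity changes in three ways:

- It increases by $D_j$ when a regular tuple passes $O_{j-1}$.
- It decreases by $\delta_j(W_j)\,dA_j$ through the work of $O_j$. In the exponential model this uses the fact that $\delta_j$ is constant on $(W_j-1,W_j]$.
- It may decrease when a tuple of level $j$ becomes irregular by case (i).

The outcome of a test is independent of the weight just before the test ends. So (6) gives

$$\mathbb E\int\omega_j\,\delta_j(W_j)\,dA_j\le p\,\mathbb E\int\omega_{j-1}\,dC_{j-1}+k(1+\mathbb EV_j).$$

By (4), we also have

$$\mathbb E\int\omega_j\,(1-\delta_j(W_j))\,dA_j\le r_j\,\mathbb E\int\omega_j\,(1-\delta_j(W_j))\,dt .$$

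Add these two inequalities, and apply (7), (5) and the induction hypothesis. Since $p\,r_{j-1}=r_j$, we get

$$\mathbb E\int\omega_j\,dC_j\le r_j\,\mathbb E\int\omega_j\big[1-\delta_j(W_j)+\rho_{j-1}\Delta_j(W_j)\big]dt+j\eta\,r_jT .$$

By (3), the bracket is at most $\rho_j$. This proves (8), and the lemma is the case $j=n$. □

**Lemma 3.3** *Under the hypothesis of Lemma 3.2, every policy on $I_p$ has throughput at most $\rho_n+14n^2kp$.*

**Proof.** Each tuple that is read satisfies all the filters with probability $p^n$, independently of the decision to read it. All but at most $M$ of the satisfying tuples read by time $T$ have been output by then. A regular test at $O_n$ produces an output with probability $p$, and $p\,r_n=p^n$. By Lemmas 3.1 and 3.2,

$$p^n\,\mathbb E[R(T)]\le(\rho_n+n\eta)\,p^nT+n(1+M)p^{n+1}T+(n+1)M .$$

Divide by $p^nT$ and let $T\to\infty$. The throughput is at most $\rho_n+8n(k+1)p+n(1+M)p$, which is at most $\rho_n+14n^2kp$. □

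**Theorem 3.1** *In the exponential model, every policy on $I_p$ has throughput at most $1/z_n+14n^2kp$. Hence $\Gamma(n,b)\ge z_n$.*

**Proof.** Given $\rho>0$, put $S=1+\rho+\cdots+\rho^k$ and

$$\delta(m)=\frac{1+\rho+\cdots+\rho^{k-m}}{S}\qquad(m=0,\ldots,k).$$

Extend $\delta$ to be constant on each $(m-1,m]$. For every $m\in\{0,\ldots,k\}$ we have $\delta(m)-\rho\Delta(m)=1/S$. So $\delta$ is a certificate from $\rho$ to $1-1/S$, which is the number $\rho'$ in (2). Moreover,

$$\frac1{\rho'}=\frac1\rho+\frac{\rho^k}{\rho+\cdots+\rho^k}=\frac1\rho+\frac1{\sigma(1/\rho)}.$$

By (1), Lemma 3.3 applies with $\rho_j=1/z_j$. The bound on the gap follows by letting $p\to0$. □

### 3.2 A policy for exponential test times

#### 3.2.1 Description of the policy

The policy takes an optimal solution $\{f_\pi\}$ of the LP and a slowdown parameter $x>0$. Each tuple receives a route when it is read, and keeps it. The *line* of $O_j$ is the list of tuples whose next test is at $O_j$, in order of arrival. The system is *normal* if every line has at most $k-1$ tuples. It is *stalled at $O_j$* if the line of $O_j$ has $k$ tuples.

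```
algorithm StallOnOverflow({f_π}, x)
  while the system is normal:
      read tuples at the times of a Poisson process of rate F*/x;
      give each one route π with probability f_π/F*,
          and append it to the line of the first operator of π;
      every operator with a nonempty line tests its first tuple
  while the system is stalled at O_j:
      the last tuple in the line of O_j waits in the router;
      O_j tests its first tuple;
      reading and all other tests are suspended
  whenever a test ends:
      remove the tuple from its line;
      if it passed and its route is unfinished,
          append it to the line of its next operator
```

**Algorithm 1:** A policy for the exponential model.

When the stalled operator finishes a test, the tuple in the router takes the vacated place. At the same instant the finished tuple leaves the system, enters its next operator, or moves to the router and stalls that operator. Thus at most one line has $k$ tuples, the router holds at most one tuple, and deadlock cannot occur.

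#### 3.2.2 Correctness

A *state* records the routes of the tuples in each line, in order. We allow all states that use only routes with $f_\pi>0$ and are either normal or stalled at exactly one operator. Under Algorithm 1 the state is a finite Markov chain. Put

$$a_{\pi,j}=\frac{f_\pi\,g(\pi,j)}{x\,r_j}.$$

Give a tuple with route $\pi$ in line $j$ the weight $a_{\pi,j}$. Let $\mu(s)$ be the product of the weights of the tuples in state $s$.

**Lemma 3.4** *The chain has a unique stationary distribution, and it is proportional to $\mu$.*

**Proof.** Call $j$ *active* in $s$ if line $j$ is nonempty and removing one tuple from it leaves a normal state. The active operators are exactly those that are running. The flow of $\mu$ out of $s$ is therefore $\mu(s)r_j$ for each active $j$, plus $\mu(s)F^*/x$ if $s$ is normal. We match each of these terms with a flow into $s$.

In any transition, the tuples other than the moving one form a normal state. So a transition into $s$ can append a tuple to line $j$ only if $j$ is active in $s$. In that case let $\pi$ be the route of the last tuple in line $j$, and let $s'$ be the normal state obtained by deleting that tuple.

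If $O_j$ is first on $\pi$, the transition is a read from $s'$, and its flow is $\mu(s')f_\pi/x$. Otherwise, let $O_i$ immediately precede $O_j$ on $\pi$. The transition then comes from the state obtained from $s'$ by putting a tuple with route $\pi$ at the front of line $i$. Since $i$ is active in that state, the flow is $\mu(s')a_{\pi,i}r_ip_i$. In both cases the flow equals

$$\mu(s')\,a_{\pi,j}\,r_j=\mu(s)\,r_j .$$

In the remaining transitions into $s$, a tuple leaves the system. These occur only if $s$ is normal. Let $e_{\pi,j}=1$ if $O_j$ is last on $\pi$, and $e_{\pi,j}=1-p_j$ otherwise. Their total flow is

$$\sum_{\pi,j}\mu(s)\,a_{\pi,j}\,r_j\,e_{\pi,j}=\frac{\mu(s)}{x}\sum_\pi f_\pi\sum_j g(\pi,j)\,e_{\pi,j}=\frac{\mu(s)F^*}{x},$$

because every tuple leaves at exactly one operator. Hence $\mu$ is invariant. Uniqueness holds because the empty state is reachable from every state. □

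**Theorem 3.2** *In the exponential model, on every instance and for every $x>0$, Algorithm 1 has throughput at least*

$$\frac{F^*}{x+n/\sigma(x)}.$$

**Proof.** Let $a_j=\sum_\pi a_{\pi,j}$. The rate constraints of the LP give $a_j\le1/x$. The normal states have total weight $\prod_j\sigma(a_j)$. The total weight of the states stalled at $O_j$, divided by that of the normal states, is

$$\frac{a_j^k}{\sigma(a_j)}=\frac1{a_j^{-1}+\cdots+a_j^{-k}}\le\frac1{x\,\sigma(x)} .$$

So the system is normal for a long-run fraction at least $\big(1+n/(x\sigma(x))\big)^{-1}$ of the time. During that time it reads tuples at rate $F^*/x$. □

The ability to suspend tests is not essential. A tuple whose test ends during another operator's stall can stay where it is, while the policy replaces the rest of its test by a private exponential timer. This gives the same chain. Also, with one more place at each operator, Algorithm 1 never has to leave a tuple in the router.

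### 3.3 Comparison of the lower and upper bounds

**Theorem 3.3** *In the exponential model, for all $n\ge1$ and $b\ge0$,*

$$n^{1/(b+2)}\le z_n\le\Gamma(n,b)\le\min\left\{\Big(1+\frac2{b+3}\Big)z_n,\ \ 2\,n^{1/(b+2)}\right\}.$$

*If $n\ge3$, then also $\Gamma(n,b)\le(9n\ln n)^{1/(b+2)}$. Algorithm 1 attains each of these upper bounds with a suitable $x$.*

**Proof.** Define $\zeta\ge1$ by $\int_1^\zeta\sigma(t)\,dt=n-1$. Since $\sigma$ is increasing, (1) gives $\int_{z_j}^{z_{j+1}}\sigma(t)\,dt\ge1$ for every $j$. Hence $z_n\ge\zeta$.

For $1\le m\le k$, let

$$\alpha_m=\int_1^\zeta t^{m-1}dt=\frac{\zeta^m-1}{m}.$$

These numbers are nondecreasing in $m$, and their sum is $n-1$. Therefore $n-1\le k\alpha_k=\zeta^k-1$, that is, $\zeta\ge n^{1/k}$. With Theorem 3.1, this proves the lower bounds.

For the upper bounds we apply Theorem 3.2 three times. First take $x=\zeta$. By Chebyshev's sum inequality,

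$$\zeta\,\sigma(\zeta)=k+\sum_{m=1}^k m\,\alpha_m\ge k+\frac{k+1}2(n-1)\ge\frac{(k+1)n}2 .$$

Thus $\zeta+n/\sigma(\zeta)\le\big(1+\frac{2}{k+1}\big)\zeta\le\big(1+\frac{2}{b+3}\big)z_n$.

Next take $x=n^{1/k}$. Since $\sigma(x)\ge x^{k-1}$, we get $x+n/\sigma(x)\le2x$.

Finally, for $n\ge3$, take $x=e^{\theta/k}$ with $\theta=\ln(3n\ln n)$. The inequalities $\ln3\le\ln n$ and $\ln\ln n\le\ln n-1$ give $n\theta\le e^\theta-1$. Also $x-1\le x\theta/k$. It follows that

$$x+\frac n{\sigma(x)}=x+\frac{n(x-1)}{e^\theta-1}\le x\Big(1+\frac1k\Big)\le e^{(\theta+1)/k}\le(9n\ln n)^{1/k}.\qquad\square$$

**Corollary 3.1** *Let $n\ge3$, $0<\varepsilon<1$ and $\lambda=\ln\frac1{1-\varepsilon}$. In the exponential model, for throughput $(1-\varepsilon)F^*$ to be achievable on every instance with $n$ operators, it is necessary that*

$$b+2\ge\frac{\ln n}{\lambda},$$

*and it is sufficient that*

$$b+2\ge\frac{\ln n+\ln\ln n+\ln9}{\lambda}.$$

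We do not know whether $\Gamma(n,b)$ is exactly $z_n$.

## 4 Deterministic test times

### 4.1 The lower bound

By Lemma 3.3, we need only supply certificates.

**Lemma 4.1** *Let $L\ge k$ be an integer, let $\ell=(k-1)/L$, and let $\gamma=(1-\ell)/2$. For every $\rho\in(0,1]$ there is a certificate in the deterministic model from $\rho$ to*

$$\rho'=\frac{\rho}{1+(\gamma\rho)^L}.$$

**Proof.** For $0\le m\le L$, let $u_m=\rho'(\gamma\rho)^{L-m}$. This sequence increases from $u_0=\rho-\rho'$ to $u_L=\rho'$. Define a nondecreasing step function $u$ by

$$u(0)=0,\qquad u=u_m\ \text{ on } (m\ell,(m+1)\ell]\ \ (0\le m<L),\qquad u=u_L\ \text{ on } (k-1,k].$$

Put $\delta=1-u$. Inequality (3) holds with equality when $y>k-1$. When $y\le k-1$, it says that

$$u(y)+u_0\le\rho\int_y^{y+1}u(s)\,ds .$$

Choose $m<L$ with $y\in(m\ell,(m+1)\ell]$, taking $m=0$ if $y=0$. The left side is at most $2u_m$. The interval $((m+1)\ell,\,y+1]$ has length at least $1-\ell=2\gamma$, and $u\ge u_{m+1}$ on it. So the right side is at least $2\gamma\rho\,u_{m+1}=2u_m$. □

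**Theorem 4.1** *For all $n\ge1$ and $b\ge0$, and for a router of any capacity,*

$$\Gamma_{\rm det}(n,b)\ge\max\left\{\frac{n^{1/(b+2)}}{2b+4},\ \frac{n^{1/(2b+2)}}4\right\}.$$

*In particular, a constant gap requires $b=\Omega(\log n)$.*

**Proof.** Start with $\rho_1=1$ and apply Lemma 4.1 repeatedly. By Bernoulli's inequality,

$$\rho_{j+1}^{-L}=\rho_j^{-L}\big(1+(\gamma\rho_j)^L\big)^L\ge\rho_j^{-L}+L\gamma^L .$$

Hence $\rho_n^{-L}\ge n\gamma^L$. Letting $p\to0$ in Lemma 3.3 gives $\Gamma_{\rm det}(n,b)\ge\gamma\,n^{1/L}$. The choice $L=k$ has $\gamma=1/(2k)$, and the choice $L=2(k-1)$ has $\gamma=1/4$. □

### 4.2 A policy for deterministic test times

In this section the router has unlimited capacity. By rule 3, the input is still paused whenever the router is in use.

For a solution of the LP, let $\lambda_{ij}$ be the flow that passes $O_i$ and goes directly to $O_j$. That is, $\lambda_{ij}$ is the sum of $f_\pi g(\pi,j)$ over the routes $\pi$ on which $O_i$ immediately precedes $O_j$.

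**Lemma 4.2** *The optimal solution produced by the first algorithm of Condon et al. [4] satisfies $\sum_i\lambda_{ij}/r_i\le2$ for every $j$.*

**Proof.** That algorithm maintains a list of *mega-operators*, each of which is a sequence of operators. Initially they are single operators, in nonincreasing order of rate. In each stage it sends flow along the concatenation of the list. It then either stops, or replaces two adjacent entries $U,V$ by the single entry $VU$. In particular, every mega-operator consists of operators that were consecutive in the initial list.

While $O_j$ is first in its mega-operator, its predecessor, if any, lies in an earlier mega-operator and so has rate at least $r_j$. Once $O_j$ is not first, its predecessor never changes again. Thus, over all the routes, at most one immediate predecessor of $O_j$ is slower than $O_j$. That predecessor contributes at most 1 to the sum, by its own rate constraint. The others contribute at most $\sum_i\lambda_{ij}/r_j\le1$. □

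Fix this solution and a number $a\in(0,1)$. The policy simulates a network with one station for each operator. Virtual tuples arrive in a Poisson process of rate $aF^*$, and receive route $\pi$ with probability $f_\pi/F^*$. The *path* of a virtual tuple is its route, cut off after its first failed test. A visit to station $j$ requires $1/r_j$ units of service, and a station shares its service equally among the tuples present. The load $\beta_j$ of station $j$ is at most $a$.

We use the product-form theorem for open processor-sharing networks [3, 11], which holds for general service distributions [2]. It states that, when all loads are below 1, the network has a stationary regime with the following properties at any fixed time.

- The stations are independent.
- Station $j$ contains $m$ tuples with probability $(1-\beta_j)\beta_j^m$.
- Given $m$, the paths of these tuples are independent, and each path has probability proportional to the load it places on station $j$.

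The simulation starts in this regime. When a virtual tuple arrives and the router is empty, the policy reads a real tuple and pairs it with the virtual one. A paired virtual tuple uses the outcomes of its real partner. All other virtual tuples, including those present initially, use simulated outcomes. Pairing does not change the law of the simulated network.

Operator $O_j$ tests real tuples in the order in which their partners reach station $j$. It starts each test as soon as the partner has arrived and the previous test has ended. A real tuple leaves an operator as soon as it has been tested. Of the real tuples whose next test is at $O_j$, as many as fit are kept at $O_j$, always including the one being tested. The rest are kept in the router.

**Lemma 4.3** *Every real test at $O_j$ ends no later than the departure of its tuple's partner from station $j$. Hence real tuples and their outcomes are available when the policy needs them.*

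**Proof.** We argue by induction over the virtual departures, in order of time. Consider a real tuple $v$ at $O_j$. Its test is the $m$th in an unbroken run of tests, for some $m$, and that run began at the arrival time $t_0$ of a partner. So the test ends at time $t_0+m/r_j$.

The partners of these $m$ tuples reached station $j$ no earlier than $t_0$, and no later than the partner of $v$. Service requirements are equal and service is shared equally. So when the partner of $v$ departs, all $m$ partners have been served in full. This cannot happen before $t_0+m/r_j$. □

**Theorem 4.2** *If the router has unlimited capacity, then $\Gamma_{\rm det}(n,b)\le10\,n^{1/(b+2)}$. In this setting the gap is therefore $\Theta(n^{1/(b+2)})$ for each fixed $b$, and queues of length $\Theta(\log n)$ are necessary and sufficient for a bounded gap.*

**Proof.** Let $Z_j$ count the virtual tuples that are at station $j$, or whose path goes to station $j$ next. By Lemma 4.3, every real tuple whose next test is at $O_j$ has its partner counted in $Z_j$. So the router is empty whenever $Z_j<k$ for all $j$.

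An independent thinning of a geometric variable is geometric. By the product-form theorem, $Z_j$ is therefore a sum of independent geometric variables, one for each station. Let $\nu_1,\ldots,\nu_n$ be their means. By Lemma 4.2,

$$\sum_i\nu_i=\frac{\beta_j}{1-\beta_j}+\sum_{i\ne j}\frac{a\lambda_{ij}}{r_i(1-\beta_i)}\le\frac{3a}{1-a}.$$

The expectation of $\binom{Z_j}{k}$ is the coefficient of $t^k$ in $\prod_i(1-\nu_it)^{-1}$, which is at most $(\sum_i\nu_i)^k$. Taking $a=1/(7n^{1/k})$, we obtain

$$\Pr[Z_j\ge k\text{ for some }j]\le n\Big(\frac{3a}{1-a}\Big)^k\le2^{-k}\le\frac14 .$$

Poisson arrivals see the stationary distribution. So a virtual arrival is paired with probability at least $3/4$, and the throughput is at least $\frac34aF^*\ge F^*/(10\,n^{1/k})$. The remaining statements follow from Theorem 4.1. □
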